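# Sharp Stability Conditions for Diffusion Normalized Least Mean M-estimate Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the mean-square stability of the diffusion normalized least mean M-estimate algorithm and its sparsity-aware variant, keeping the rejection rule and the median-based threshold exactly. Yu et al. obtained a step-size limit slightly above 2 from an averaged model in contaminated-Gaussian noise. For independent regressors, we prove an explicit topology-dependent range and a divergence result that matches it for long filters. With $N$ nodes, doubly stochastic weights and well-conditioned Gaussian regressors, the critical step size tends to $2N$. Within our range, and for symmetric unimodal noise, stability holds if and only if the smallest of $\lceil N_w/2\rceil+1$ independent squared noise samples has finite mean, where $N_w$ is the window length. Without the sparsity term, this mean also gives the steady-state error up to constant factors. For step sizes below 2, the noise criterion extends to autoregressive delay-line inputs. We also show that the earlier range fails on weakly coupled networks.

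## I. Introduction

Diffusion adaptation lets a sensor network learn a common parameter vector from streaming data. Each node corrects its estimate with its newest measurement and then averages with its neighbors [1], [2]. Least-squares corrections are fragile in impulsive noise. The least mean M-estimate filter [3], [4] therefore discards any sample whose error exceeds a threshold computed from a running median.

Yu, He, Yang, Wang and de Lamare [5] brought this rule to networks. They proposed the diffusion normalized least mean M-estimate (D-NLMM) algorithm and a sparsity-aware version (D-SNLMM). For contaminated-Gaussian (CG) noise, their mean-square stability theorem [5, Theorem 2] gives the range

$$0<\mu_k<2/P_{u,k}(i),\tag{1}$$

where $P_{u,k}(i)$ is the probability that node $k$ updates. With their parameters, this limit lies between 2.02 and 2.25. The derivation replaces the update decision by its probability, removes the impulses from the error, and neglects the sparsity term. Later work such as [6] retains CG noise and independent regressors.

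More is known for algorithms without a rejection rule. Xie and Guo [7] treat linear diffusion filters with dependent regressors under cooperative excitation. Centrally averaged Kaczmarz steps admit relaxation parameters above 2 [8], [9]. Vogels, Hendrikx and Jaggi [10] show that sparse averaging also permits larger steps in decentralized stochastic gradient descent, and they solve an isotropic noise-free model exactly; see also [11].

For infinite-variance noise, [12] analyzes fixed bounded monotone nonlinearities with decreasing step sizes. Quantile Kaczmarz methods [13], [14] reject samples using a batch of residuals at the current iterate. The classical fact that a median can have more moments than its samples is used for optimization in [15], and a medoid version appears in [16].

These results do not cover D-NLMM, whose threshold is fed back from past errors. Noise can inflate the threshold, and a small threshold can block informative samples. This work controls both effects and makes four contributions.

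1) We prove exponential mean-square stability of the actual recursions. For independent regressors, the range depends on the topology and only the network as a whole needs to be excited. For Gaussian autoregressive delay lines, the range is $0<\mu_k<2$.

2) We give a necessary and sufficient condition on symmetric unimodal noise, and matching bounds on the steady-state error of D-NLMM. For symmetric $\alpha$-stable noise, the condition is $\alpha(\lceil N_w/2\rceil+1)>2$.

3) We prove a divergence theorem. For Gaussian regressors of bounded condition number, it shows that the critical step size of any fixed connected doubly stochastic network tends to $2N$ as the filter length grows.

4) We show that no limit above 2 holds for all combination matrices, so (1) is not sufficient in general.

Section II recalls the algorithms and Section III analyzes them. Section IV evaluates the bounds on examples, and Section V concludes. Three lemmas are proved in the appendices.

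*Notations:* $\|\cdot\|_2$ is the Euclidean norm and $\mathbb 1$ is an indicator. $\mathrm E_i$ is expectation given all data before time $i$. The letters $K,c,\delta$ denote positive constants, and $K$ may change from line to line. Constants may depend on the network, the filter length, the regressor laws, the step sizes, the threshold parameters and the number $q$ introduced below. They never depend on time, on $w^o$, on the noise laws or on the sparsity term.

## II. Signal Model and Diffusion M-estimate Algorithms

At time $i\ge0$, node $k\in\{1,\dots,N\}$ observes $u_{k,i}\in\mathbb R^L$ and

$$d_k(i)=u_{k,i}^{\mathrm T}w^o+v_k(i).\tag{2}$$

With $e_k(i)=d_k(i)-u_{k,i}^{\mathrm T}w_{k,i}$ and step sizes $\mu_k>0$, the D-SNLMM algorithm of [5] is

$$
\begin{aligned}
\hat\sigma_k^2(i)&=\zeta\hat\sigma_k^2(i-1)+(1-\zeta)\,\mathrm{med}\{e_k^2(i),\dots,e_k^2(i-N_w+1)\},\\
\chi_k(i)&=\mathbb 1\{|e_k(i)|<\kappa\hat\sigma_k(i)\},\\
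\psi_{k,i+1}&=w_{k,i}+\mu_k\chi_k(i)\frac{u_{k,i}e_k(i)}{\|u_{k,i}\|_2^2}-\mu_k\beta f(w_{k,i}),\\
w_{k,i+1}&=\sum_m c_{m,k}\psi_{m,i+1}.
\end{aligned}\tag{3}
$$

D-NLMM is the case $\beta=0$. The zero attractor $f$ may be any measurable map with $\|f\|_2\le F$, which includes the one in [5]. The recursion starts from $w_{k,0}=0$, with $e_k(j)=\hat\sigma_k(j)=0$ for $j<0$. For even $N_w$, the median is the mean of the two middle entries. Throughout,

$$N_w\ge3,\qquad 0<\zeta<1,\qquad \kappa^2(1-\zeta)<1<\kappa.\tag{4}$$

This covers the values $\kappa=2.576$ and $\zeta\in\{0.95,0.99\}$ used in [5].

The network mean-square deviation is $\mathrm{MSD}(i)=N^{-1}\sum_k\mathrm E\|w^o-w_{k,i}\|_2^2$. The algorithm is *mean-square stable* if $\sup_i\mathrm{MSD}(i)<\infty$ for every $w^o$.

## III. Performance Analysis

Assumptions 1 and 2 are always in force. Assumptions 3 and 4 are alternatives.

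*Assumption 1:* The matrix $C=[c_{m,k}]$ is nonnegative and irreducible, its diagonal is positive, and its columns sum to one.

*Assumption 2:* The $v_k(i)$ are mutually independent and independent of all regressors, and their laws depend only on $k$. No moment is assumed.

*Assumption 3:* The $u_{k,i}$ are mutually independent, and their laws depend only on $k$. Both $\mathrm E\|u_{k,i}\|_2^2$ and $\mathrm E\|u_{k,i}\|_2^{-2}$ are finite. The matrices $R_k=\mathrm E\{u_{k,i}u_{k,i}^{\mathrm T}\}$ satisfy $\sum_kR_k\succ0$.

*Assumption 4:* $u_{k,i}=[u_k(i),\dots,u_k(i-L+1)]^{\mathrm T}$, where $u_k(i)=\tau_ku_k(i-1)+\varepsilon_k(i)$ are independent stationary Gaussian autoregressions with $|\tau_k|<1$ and positive innovation variances. Moreover, $L>2\lceil N_w/2\rceil+2$.

Assumption 4 covers the inputs simulated in [5, Section V-A].

Let $\pi$ be the positive probability vector with $C\pi=\pi$. For $x=\mathrm{col}\{x_1,\dots,x_N\}$, define

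$$\|x\|^2=\sum_k\pi_k\|x_k\|_2^2,\quad \bar x=\sum_k\pi_kx_k,\quad x^\perp_k=x_k-\bar x,\quad(\mathcal Cx)_k=\sum_mc_{m,k}x_m.$$

Then $\|x\|^2=\|\bar x\|_2^2+\|x^\perp\|^2$. The map $\mathcal C$ preserves $\bar x$ and commutes with $x\mapsto x^\perp$. Jensen's inequality gives $\|\mathcal Cx\|\le\|x\|$, and by Assumption 1 equality forces $x^\perp=0$. Hence

$$\rho\triangleq\max\{\|\mathcal Cx\|:\bar x=0,\ \|x\|\le1\}<1.$$

Put $x_{k,i}=w^o-w_{k,i}$ and $A_{k,i}=u_{k,i}u_{k,i}^{\mathrm T}/\|u_{k,i}\|_2^2$. Then (3) gives exactly

$$x_{i+1}=\mathcal C(x_i-h_i+z_i),\tag{5}$$

where

$$h_{k,i}=\mu_k\chi_k(i)A_{k,i}x_{k,i},\qquad z_{k,i}=\mu_k\beta f(w_{k,i})-\mu_k\chi_k(i)\frac{u_{k,i}v_k(i)}{\|u_{k,i}\|_2^2}.$$

Whatever the value of $\chi_k(i)$, the matrix $\chi_k(i)A_{k,i}$ is an orthogonal projector. Therefore

$$x_{k,i}^{\mathrm T}h_{k,i}=\frac{\|h_{k,i}\|_2^2}{\mu_k},\qquad\|x_i-h_i\|^2=\|x_i\|^2-\sum_k\pi_k\Big(\frac2{\mu_k}-1\Big)\|h_{k,i}\|_2^2.\tag{6}$$

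We work with $V_i=\mathrm E\|x_i\|^2$, which is within constant factors of $\mathrm{MSD}(i)$. Note that $V_0=\|w^o\|_2^2$.

### A. Mean-Square Behavior

The noise will enter only through

$$r=\lceil N_w/2\rceil+1,\qquad\eta_k=\mathrm E\min\{v_k^2(1),\dots,v_k^2(r)\},\qquad\eta=\sum_k\eta_k+\beta^2F^2.\tag{7}$$

Call $q$ *admissible* if $q\le1$, $q\ne0$ and $(1-q)\rho^2<1$. For such $q$, the topology enters through

$$s_{k,n}=\frac1{\pi_k}\sum_m\pi_m[C^n]_{k,m}^2,\qquad s_k(q)=\pi_k+q\sum_{n\ge1}(1-q)^{n-1}(s_{k,n}-\pi_k).\tag{8}$$

If the only nonzero block of $y$ is a unit vector at node $k$, then

$$\|\mathcal C^ny^\perp\|^2=\pi_k(s_{k,n}-\pi_k),\qquad\text{so}\qquad0\le s_{k,n}-\pi_k\le\rho^{2n}.\tag{9}$$

Finally, let $\lambda_k=\lambda_{\max}(\mathrm EA_{k,i})\in[1/L,1]$.

**Theorem 1.** *Suppose that one of the following holds.*

*(a) Assumption 3 holds, and there is $q\in(0,1]$ such that*

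$$0<\mu_k<\frac{2}{\lambda_k/q+(1-\lambda_k)s_k(q)},\qquad k=1,\dots,N.\tag{10}$$

*(b) Assumption 4 holds and $0<\mu_k<2$ for all $k$.*

*Then there are constants $K$ and $\theta\in(0,1)$ such that*

$$\mathrm{MSD}(i)\le K\theta^i\|w^o\|_2^2+K\eta,\qquad i\ge0.\tag{11}$$

The proof rests on three lemmas. They also allow negative $q$, which will give divergence in Section III-C. For admissible $q$, define

$$U(x)=\|\bar x\|_2^2+q\sum_{n\ge0}(1-q)^n\|\mathcal C^nx^\perp\|^2,\tag{12}$$

$$\Lambda=\max\Big\{1,\frac{1-\rho^2}{1-(1-q)\rho^2}\Big\},\qquad b=1+\frac{(1-q)\Lambda}{q},\qquad\Theta_k(q)=\lambda_kb+(1-\lambda_k)s_k(q).$$

We always have $U(x)\le\|x\|^2$. For $q>0$ we also have $U(x)\ge q\|x\|^2$ and $b=1/q$, so (10) reads $\mu_k\Theta_k(q)<2$.

The geometric weighting in (8) and (12) is adapted from [10]. For symmetric $C$ with equal $s_k(q)$ and $q>0$, the number $1/s_k(q)$ is their effective number of neighbors.

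**Lemma 1.** *Assume (a), or (b) with $q=1$. Alternatively, let Assumption 3 hold, let $q<0$ be admissible, and let $\mu_k\Theta_k(q)>2$ for all $k$. Then, for some $\delta\in(0,1/2]$,*

$$\mathrm{sign}(q)\big[\mathrm E_iU(\mathcal C(x_i-h_i))-U(x_i)\big]\le-\delta\big(\mathrm E_i\|h_i\|^2+\|x_i^\perp\|^2\big).$$

*Proof:* See Appendix A. ∎

Let $W_i=1$ under Assumption 3, and $W_i=1+u_1^2(i-1)$ under Assumption 4. Set

$$D_i=\mathrm E\{\|h_i\|^2+\|x_i^\perp\|^2\},\qquad Z_i=\mathrm E\{W_{i+1}\|z_i\|^2\}.$$

In the next two lemmas, $\eta<\infty$, and either Assumption 3 holds with arbitrary step sizes or (b) holds. The first lemma bounds the accepted noise. The second shows that the threshold cannot hide a large error.

**Lemma 2.** *There is $\gamma\in(0,1)$ such that, for every $\epsilon>0$,*

$$Z_i\le\epsilon\sum_{j=0}^i\gamma^{i-j}V_j+K_\epsilon\eta.$$

*Proof:* See Appendix B. ∎

**Lemma 3.** *There is $\gamma\in(0,1)$ such that*

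$$V_i\le K\gamma^iV_0+K\sum_{j=0}^i\gamma^{i-j}(D_j+Z_j)+K\eta.$$

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* We may assume $\eta<\infty$. By (5), Lemma 2 and induction, all $V_i,D_i,Z_i$ are finite. Take a common $\gamma$ in Lemmas 2 and 3. For $\theta\in[(1+\gamma)/2,1]$, write $\langle X\rangle=\sum_{i=0}^n\theta^{n-i}X_i$. The constants below do not depend on $\theta$ or $n$.

Since $\sum_{i=j}^n\theta^{n-i}\gamma^{i-j}\le K\theta^{n-j}$, Lemma 2 gives, for every $\epsilon>0$,

$$\langle Z\rangle\le\epsilon\langle V\rangle+K_\epsilon\langle\eta\rangle.\tag{13}$$

Sum Lemma 3 in the same way and absorb $\langle Z\rangle$ using (13). This gives

$$\langle V\rangle\le K_0\big(\langle D\rangle+\langle\eta\rangle+\theta^nV_0\big).\tag{14}$$

Put $U_i=\mathrm EU(x_i)$, so that $U_0=V_0$, and put $c=\delta/(2K_0)$. Since $U$ is a quadratic form, the term $z_i$ changes $U(x_{i+1})$ by at most $K(\|x_i\|\|z_i\|+\|z_i\|^2)$. Lemma 1 and Young's inequality therefore yield

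$$\mathrm{sign}(q)(U_{i+1}-U_i)\le-\delta D_i+\tfrac c2V_i+KZ_i.$$

Apply $\langle\cdot\rangle$, then (14), and then (13) with a small enough $\epsilon$. The result is

$$\mathrm{sign}(q)\big[U_{n+1}-\theta^{n+1}V_0-(1-\theta)\langle U\rangle\big]\le-c\langle V\rangle+\tfrac12\theta^nV_0+K\langle\eta\rangle.\tag{15}$$

Here $q>0$. Choose $\theta<1$ with $1-\theta\le c$. As $qV_i\le U_i\le V_i$, (15) gives $qV_{n+1}\le\frac32\theta^nV_0+K\eta/(1-\theta)$, which proves (11). ∎

### B. Steady-State Behavior

The dependence of (11) on the noise is optimal up to a constant. Call a noise law *symmetric unimodal* if it has an even density that is nonincreasing on $(0,\infty)$.

**Theorem 2.** *Let Assumption 3 or 4 hold, and let all noise laws be symmetric unimodal. For any positive step sizes,*

$$\sum_{j=i}^{i+r}\mathrm{MSD}(j)\ge c\sum_k\eta_k,\qquad i\ge0.\tag{16}$$

*Consequently, under (a) or (b) of Theorem 1, D-NLMM and D-SNLMM are mean-square stable if and only if every $\eta_k$ is finite. For D-NLMM, under the same conditions,*

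$$K^{-1}\sum_k\eta_k\le\limsup_{i\to\infty}\mathrm{MSD}(i)\le K\sum_k\eta_k.\tag{17}$$

*Proof:* Fix $k$ and a time $n\ge r-1$. Put $v=v_k(n)$, $c_0=\kappa\sqrt{\zeta(1-\zeta)/2}<1$, and

$$Y=\min_{n-r<j<n}|v_k(j)|,\qquad S=\max_{n-r<j\le n}|u_{k,j}^{\mathrm T}x_{k,j}|.$$

The window at time $n-1$ contains $r-1$ errors of modulus at least $Y-S$. Its median is at least half its $(r-1)$-th largest entry. Hence $\kappa\hat\sigma_k(n)\ge c_0(Y-S)$, whatever the value of $v$.

On the event $\mathcal B=\{S\le|v|<c_0Y/3\}$, this lower bound exceeds $2|v|$. So the sample is accepted, and it remains accepted if $v$ is replaced by $-v$.

Let $x'_{n+1}$ be the error vector after this replacement. It has the same law as $x_{n+1}$. On $\mathcal B$, the two network averages differ by a vector of norm $2\pi_k\mu_k|v|/\|u_{k,n}\|_2$. Thus

$$V_{n+1}\ge\tfrac14\mathrm E\|\bar x_{n+1}-\bar x'_{n+1}\|_2^2\ge\pi_k^2\mu_k^2\,\mathrm E\big\{v^2\|u_{k,n}\|_2^{-2}\mathbb 1_{\mathcal B}\big\}.$$

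Choose $B$ so that, with probability at least $1/2$, $\|u_{k,j}\|_2\le B$ for all $n-r<j\le n$. This event is independent of the noise. Restrict the expectation to it and use $v^2\mathbb 1\{|v|<c_0Y/3\}\le v^2\mathbb 1_{\mathcal B}+S^2$. We obtain

$$\mathrm E\big\{v^2\mathbb 1\{|v|<c_0Y/3\}\big\}\le K\sum_{j=n-r+1}^{n+1}V_j.\tag{18}$$

If $g$ is nonincreasing and $0<a\le1$, a substitution gives $\int_0^{ay}t^2g(t)\,dt\ge a^3\int_0^yt^2g(t)\,dt$. So the left side of (18) is at least $(c_0/3)^3\,\mathrm E\{v^2\mathbb 1\{|v|<Y\}\}$. By exchangeability, the last expectation equals $\eta_k/r$. Summing over $k$ proves (16), and the other claims follow with Theorem 1. ∎

### C. Divergence Behavior

For $q<0$ the form $U$ is in general indefinite, and it serves as an instability function in the manner of Chetaev [17].

**Theorem 3.** *Let Assumption 3 hold, together with one of the following.*

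*(a) There is an admissible $q<0$ with $\mu_k\Theta_k(q)>2$ for all $k$.*

*(b) $R_k\succ0$ and $\mu_k>2$ for all $k$, and $C=(1-t)I_N+tC_0$, where $C_0$ satisfies Assumption 1 and $t>0$ is sufficiently small.*

*Then there are constants $K,c$ such that, whenever $\|w^o\|_2^2\ge K\eta$,*

$$\mathrm{MSD}(i)\ge K^{-1}(1+c)^i\|w^o\|_2^2,\qquad i\ge0.$$

*Proof:* (a) The derivation of (15) applies unchanged. With $\theta=1$ and $U_{n+1}\le V_{n+1}$, it gives

$$V_{n+1}\ge\tfrac12V_0+\sum_{i=0}^n(cV_i-K\eta).\tag{19}$$

Suppose $K\eta\le cV_0/4$. By induction $V_i\ge V_0/2$ for all $i$, so each summand is at least $cV_i/2$. A second induction gives $V_n\ge\frac12V_0(1+c/2)^n$.

(b) The vector $\pi$ does not depend on $t$. Write (5) as $x_{i+1}=x_i-h_i+z_i'$, where

$$z_i'=\mathcal Cz_i+(\mathcal C-I)(x_i-h_i),\qquad\|z_i'\|\le\|z_i\|+Kt\|x_i\|.$$

Redefine $U(x)=\|x\|^2$, $D_i=\mathrm E\|h_i\|^2$ and $Z_i=\mathrm E\|z_i'\|^2$. The three lemmas then take the following forms, with constants independent of $t$.

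- By (6), the conclusion of Lemma 1 holds with sign $-1$ and without the term $\|x_i^\perp\|^2$.
- The proof of Lemma 2 uses $C$ only through $\pi$. Hence (13) holds with $\epsilon+Kt^2$ in place of $\epsilon$.
- Under Assumption 3, the proof of Lemma 3 uses no property of $z_i$ beyond (5). Since $R_k\succ0$, it applies to each node as a one-node network driven by $z'_{k,i}$. Summing over nodes gives Lemma 3 for the new $D_i,Z_i$.

The derivation of (15) uses (13) with only two values of $\epsilon$, and neither depends on $t$. So (19) holds for small $t$, and we conclude as in (a). ∎

**Corollary 1.** *Let Assumption 3 hold and $\eta<\infty$. Put $\Delta=\sqrt{\max_k\lambda_k/(1-\rho^2)}$. Both algorithms are mean-square stable if*

$$\mu_k(\pi_k+2\Delta)<2\quad\text{for all }k,$$

*and neither is mean-square stable if*

$$\mu_k(\pi_k-3\Delta)>2\quad\text{for all }k.$$

*Proof:* By (9), $|s_k(q)-\pi_k|\le|q|\rho^2/(1-(1-q)\rho^2)$. For $q=\Delta(1-\rho^2)\in(0,1]$, both this bound and $\lambda_k/q$ are at most $\Delta$. So $\Theta_k(q)\le\pi_k+2\Delta$, and Theorem 1 applies.

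The second condition forces $\Delta<1/3$. Then $q=-\Delta(1-\rho^2)$ is admissible, and $\Lambda=1/(1-\Delta\rho^2)\le3/2$. Since $s_k(q)\le1$ and $\rho^2+|q|\le1$,

$$\Theta_k(q)\ge s_k(q)+\lambda_k(b-1)\ge\pi_k-\Delta\Lambda(\rho^2+1+|q|)\ge\pi_k-3\Delta.$$

Now Theorem 3(a) applies. ∎

### D. Some Insights

*Remark 1:* Independent zero-mean Gaussian regressors with $R_k\succ0$ and $L\ge3$ satisfy Assumption 3. Writing $u=R_k^{1/2}g$ with $g$ standard normal shows that $\lambda_k\le\mathrm{cond}(R_k)/L$. Hence $\Delta\to0$ as $L\to\infty$, for a fixed network and bounded condition numbers.

Suppose also that $C$ is doubly stochastic and $\eta<\infty$. Then every common step size $\mu<2N$ is stable for all large $L$, and every $\mu>2N$ is unstable for all large $L$. For comparison, the general theorem for updates without rejection in [10, Theorem 1] requires $\mu\le N/8$ in this normalization, as well as finite noise variance.

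*Remark 2:* The formula for $P_{u,k}(i)$ in [5, Section IV-C] gives $P_{u,k}(i)\le\mathrm{erf}(2.576/\sqrt2)<0.991$. So (1) admits $\mu_k=2.01$ for every $C$. By Theorem 3(b), this choice is unstable in CG noise on every connected graph, for suitable weights.

In the other direction, (10) with $q=1$ exceeds 2 whenever $N\ge2$ and every $R_k$ has rank at least two, because then $s_{k,1}<1$ and $\lambda_k<1$. The margin above 2 thus comes from cooperation.

*Remark 3:* A symmetric $\alpha$-stable law with $0<\alpha<2$ is a scale mixture of centered Gaussians, and its tail is asymptotic to a multiple of $t^{-\alpha}$ [18]. It is therefore symmetric unimodal, and the criterion of Theorem 2 becomes

$$\alpha\big(\lceil N_w/2\rceil+1\big)>2.\tag{20}$$

The order $r$ reflects that $\lceil N_w/2\rceil$ impulses are needed to raise the median, and one more must then pass the threshold.

*Remark 4:* Consider CG noise with background variance $\sigma_{0,k}^2$, impulse variance $\sigma_{g,k}^2$ and impulse probability $p_k$. Conditioning on the impulse indicators gives

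$$c_r(\sigma_{0,k}^2+p_k^r\sigma_{g,k}^2)\le\eta_k\le\sigma_{0,k}^2+p_k^r\sigma_{g,k}^2,$$

where $c_r$ is the expected minimum of $r$ independent squared standard normals. By (17), the threshold reduces the weight of the impulse variance from $p_k$ to order $p_k^r$, and no further. The steady-state formula of [5] stays bounded as $\sigma_{g,k}\to\infty$, whereas the true MSD grows linearly in $\sigma_{g,k}^2$.

## IV. Numerical Examples

The following values are evaluations of the bounds, not simulations. We take $N=20$, a common step size and independent white Gaussian regressors, so that $\lambda_k=1/L$.

For the complete graph with weights $1/N$, we have $\rho=0$, $s_k(q)=1/N$ and $b=1/q$. Taking $q=1$ gives stability for $\mu<2NL/(N+L-1)$, which is the limit known for averaged Kaczmarz steps without rejection [8], [9]. Letting $q\to-\infty$ gives instability for $\mu>2NL/(L-1)$.

| Network | $L$ | Limit (1), $p_k=0.01$ | Stable below | Unstable above |
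|---|---|---|---|---|
| Ring, weights $1/3$ ($q=1$) | 32 | about 2.04 | 5.6 | not evaluated |
| Complete | 32 | about 2.04 | 25.0 | 41.3 |
| Complete | 1024 | about 2.04 | 39.2 | 40.1 |

By (20), a window of length 3 already gives a bounded MSD in Cauchy noise. The window $N_w=9$ used in [5] does so exactly when $\alpha>1/3$.

## V. Conclusion

We have analyzed the D-NLMM and D-SNLMM recursions without averaging their rejection rule. For independent regressors, the stable step sizes grow with the network, and the limit is asymptotically exact for long, well-conditioned Gaussian regressors. For symmetric unimodal noise, one order statistic decides stability and determines the steady-state MSD of D-NLMM up to constants.

The constants are not optimized, and divergence is proved only for sufficiently large $\|w^o\|_2^2/\eta$. The exact critical step size at finite $L$ remains open, as do step sizes above 2 for delay-line inputs.

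## Appendix A: Proof of Lemma 1

Drop the time index and define the quadratic form

$$Q(y)=\|y\|^2-U(\mathcal Cy)=\|y^\perp\|^2-q\sum_{n\ge1}(1-q)^{n-1}\|\mathcal C^ny^\perp\|^2.$$

The ratio $Q(y)/\|y^\perp\|^2$ lies between $1$ and $(1-\rho^2)/(1-(1-q)\rho^2)$. Hence

$$c\|y^\perp\|^2\le Q(y)\le\Lambda\|y\|^2.\tag{A.1}$$

In case (b), $U(\mathcal C(x-h))=\|x-h\|^2-Q(x-h)$. The claim follows from (6), (A.1) and $\|x^\perp\|^2\le2\|(x-h)^\perp\|^2+2\|h\|^2$.

Now let Assumption 3 hold. Put $a=\mathrm E_ih$ and $H_k=\mathrm E_i\|h_k\|_2^2$. For a unit vector $\omega$, we have $\omega^{\mathrm T}h_k=(A_k\omega)^{\mathrm T}h_k$. The Cauchy–Schwarz inequality then gives $(\omega^{\mathrm T}a_k)^2\le\lambda_kH_k$. Thus $\|a_k\|_2^2=t_kH_k$ for some $t_k\in[0,\lambda_k]$. By (6),

$$\|x-a\|^2-\|x\|^2=\sum_k\pi_k(t_k-2/\mu_k)H_k.\tag{A.2}$$

Given the past, $h_k$ depends only on $(u_{k,i},v_k(i))$. So the vectors $h_k-a_k$ are conditionally independent and centered. By (8), (9) and (12),

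$$\mathrm E_iU(\mathcal C(x-h))=U(\mathcal C(x-a))+\sum_k\pi_ks_k(q)(1-t_k)H_k.\tag{A.3}$$

Definition (12) also gives $U(x)=q\|x\|^2+(1-q)U(\mathcal Cx)$, that is, $U(x)=\|x\|^2-(1-q)Q(x)$. Moreover, expanding both sides shows that

$$(1-q)Q(x)-Q(x-a)=\frac{1-q}qQ(a)-\frac1qQ(a-qx).$$

Combining these identities with (A.2) and (A.3), we obtain

$$\mathrm E_iU(\mathcal C(x-h))-U(x)=\sum_k\pi_k\Big[t_k+(1-t_k)s_k(q)-\frac2{\mu_k}\Big]H_k+\frac{1-q}qQ(a)-\frac1qQ(a-qx).$$

Multiply by $\mathrm{sign}(q)$ and use $Q(a)\le\Lambda\sum_k\pi_kt_kH_k$. The result is at most

$$\sum_k\pi_k\,\mathrm{sign}(q)\Big[t_kb+(1-t_k)s_k(q)-\frac2{\mu_k}\Big]H_k-\frac{Q(a-qx)}{|q|}.\tag{A.4}$$

If $q>0$, then $b\ge1\ge s_k(q)$, because $s_k(q)$ is an average of the numbers $s_{k,n}\le1$. If $q<0$, then $b<0$, and $\Theta_k(q)>0$ forces $s_k(q)>0$. In both cases the coefficient of $H_k$ in (A.4) is largest at $t_k=\lambda_k$, where it is strictly negative by hypothesis.

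The lemma now follows from (A.1) and $q^2\|x^\perp\|^2\le2\|(a-qx)^\perp\|^2+2\mathrm E_i\|h\|^2$. ∎

## Appendix B: Proof of Lemma 2

Fix a node $k$ and omit its index from $e,v,\chi,\hat\sigma,u$. Let $M_j$ be the $(r-1)$-th largest squared error in the window at time $j$. Let $Y_j$ be the same order statistic of the squared noise samples, with zeros at negative times. The median at time $j$ is at most $M_j$.

Suppose that $\chi(i)=1$. There are two cases.

- If $e^2(i)\ge M_i$, then $e^2(i)<\kappa^2\zeta\hat\sigma^2(i-1)+\kappa^2(1-\zeta)e^2(i)$. By (4), $e^2(i)\le K\hat\sigma^2(i-1)$.
- If $e^2(i)<M_i$, then the $r-1$ largest entries of the window all belong to the previous window. Hence $e^2(i)<M_{i-1}$.

In both cases $e^2(i)\le K\sum_{j<i}\zeta^{i-j}M_j$. We also have $M_j\le2Y_j+2\max_l(u_l^{\mathrm T}x_{k,l})^2$, where $l\ge0$ ranges over the window at time $j$. Since $v(i)=e(i)-u_i^{\mathrm T}x_{k,i}$ and $t\mapsto\min\{v^2(i),t\}$ is subadditive,

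$$\chi(i)v^2(i)\le\sum_{j<i}\min\{v^2(i),K\zeta^{i-j}Y_j\}+\sum_{j\le i}\min\{v^2(i),K\zeta^{i-j}\|u_j\|_2^2\|x_j\|^2\}.\tag{B.1}$$

Let $G(t)=\mathrm P\{v^2(i)>t\}$ and $\phi=1-1/r$. Then $\eta_k=\int_0^\infty G^r$, and a union bound gives $\mathrm P\{Y_j>t\}\le\binom{N_w}{r-1}G(t)^{r-1}$. For $a>0$ and $j<i$, Hölder's inequality yields

$$\mathrm E\min\{v^2(i),a\}=\int_0^aG\le\eta_k^{1/r}a^\phi,$$

$$\mathrm E\min\{v^2(i),aY_j\}\le K\int_0^\infty G(t)G(t/a)^{r-1}dt\le Ka^\phi\eta_k.$$

Multiply (B.1) by $W_{i+1}\|u_i\|_2^{-2}$ and take expectations. The noise is independent of the regressors. Also, $v(i)$ is independent of the regressors and $x_0,\dots,x_i$ jointly. With $\gamma=\zeta^\phi$ and $\Xi_{i,j}=W_{i+1}\|u_i\|_2^{-2}\|u_j\|_2^{2\phi}$, we obtain

$$\mathrm E\frac{W_{i+1}\chi(i)v^2(i)}{\|u_i\|_2^2}\le K\eta_k+K\eta_k^{1/r}\sum_{j\le i}\gamma^{i-j}\,\mathrm E\{\Xi_{i,j}\|x_j\|^{2\phi}\}.\tag{B.2}$$

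The last expectation is at most $KV_j^\phi$ under either regressor model.

- Under Assumption 3, $\Xi_{i,j}$ is independent of $x_j$ and has bounded mean. Jensen's inequality gives the bound.
- Under Assumption 4, $u_i$ is a nondegenerate Gaussian vector in dimension $L>2r$. So $\|u_i\|_2^{-1}$ has a finite moment of some order above $2r$, while $W_{i+1}$ and $\|u_j\|_2$ have all positive moments. By stationarity and Hölder's inequality, $\sup_{i,j}\mathrm E\,\Xi_{i,j}^r<\infty$. A second use of Hölder's inequality gives the bound.

Young's inequality gives $K\eta_k^{1/r}V_j^\phi\le\epsilon V_j+K_\epsilon\eta_k$. The zero attractor adds at most $K\beta^2F^2$ to $Z_i$. Summing (B.2) over the nodes and rescaling $\epsilon$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Choose an integer $\ell$ with $\kappa_1=\kappa\sqrt{1-\zeta^\ell}>1$. Put $T=L+N_w+\ell$, $i^*=i+T$ and $I=\{i+L,\dots,i^*\}$.

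Under Assumption 3, let $\Omega_i$ be the whole sample space. Under Assumption 4, $\mathrm E_iW_{i+1}\le\tau_1^2W_i+K$. So we can choose $\gamma_0<1$ and $B_0$ such that, with $\Omega_i=\{W_i\le B_0\}$,

$$\mathrm E_iW_{i+1}\le\gamma_0W_i+K\mathbb 1_{\Omega_i}.\tag{C.1}$$

*Step 1: A favorable input pattern.* For a unit vector $\omega$, let $\mathcal G(\omega)$ be the event that some node $k$ satisfies

$$\|u_{k,j}\|_2\le B,\qquad|u_{k,j}^{\mathrm T}\omega|\ge|u_{k,i^*}^{\mathrm T}\omega|\ge\delta_0\qquad\text{for all }j\in I.\tag{C.2}$$

We claim that $B,\delta_0,p_0>0$ can be chosen so that $\mathrm E_i\mathbb 1_{\mathcal G(\omega)}\ge p_0$ on $\Omega_i$, for every $\omega$.

Under Assumption 3, choose $B$ and $\delta_0$ with

$$\sum_k\mathrm E\big\{u_{k,j}u_{k,j}^{\mathrm T}\mathbb 1\{\|u_{k,j}\|_2\le B\}\big\}\succeq2N\delta_0^2I_L.$$

For each $\omega$, some node then has $\mathrm P\{\|u_{k,j}\|_2\le B,\ |u_{k,j}^{\mathrm T}\omega|\ge\delta_0\}\ge\delta_0^2/B^2$. By independence and exchangeability, (C.2) has probability at least $(\delta_0/B)^{2|I|}/|I|$.

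Under Assumption 4, take $k=1$. Given $\omega$, choose $t\in(0,1)$ with $\sum_{l=1}^L\omega_lt^{1-l}\ne0$. For the input $u_1(j)=t^{j-i}$, $i\le j\le i^*$, the numbers $|u_{1,j}^{\mathrm T}\omega|$ are positive and strictly decreasing on $I$. By continuity, (C.2) holds with some $B,\delta_0$ on a neighborhood of $\omega$ and a ball around this input.

Finitely many such neighborhoods cover the unit sphere. On $\Omega_i$, the conditional Gaussian density of $(u_1(i),\dots,u_1(i^*))$ is bounded below on the corresponding balls. This proves the claim.

*Step 2: The pattern exposes a large error.* By (5), $\bar x_{j+1}-\bar x_j=\bar z_j-\bar h_j$. Hence, for every node $k$ and $i\le n\le i^*$,

$$\|x_{k,n}-\bar x_i\|_2^2\le K\sum_{j=i}^n\big(\|h_j\|^2+\|x_j^\perp\|^2+\|z_j\|^2\big).\tag{C.3}$$

Define $S\ge0$ by

$$S^2=\eta+\sum_{j=i}^{i^*}\big(\|h_j\|^2+\|x_j^\perp\|^2+\|z_j\|^2\big).$$

Write $\bar x_i=R\omega$ with $\|\omega\|_2=1$. The case $R=0$ needs no argument, so let $R>0$.

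Let $\mathcal H$ be the event that $\mathcal G(\omega)$ occurs and $v_m^2(j)\le2^r\eta$ for all nodes $m$ and all $j\in I$. Since $t\,\mathrm P\{v_m^2(j)>t\}^r\le\eta$ for every $t>0$, each noise condition has probability at least $1/2$. Thus $\mathrm E_i\mathbb 1_{\mathcal H}\ge p_02^{-N|I|}$ on $\Omega_i$.

We show that $R\le KS$ on $\mathcal H$. Take a node $k$ as in (C.2). By (C.3), for $j\in I$, both $e_k(j)$ and $u_{k,j}^{\mathrm T}x_{k,j}$ lie within $K_1S$ of $Ru_{k,j}^{\mathrm T}\omega$, for a constant $K_1$. Put $g=R|u_{k,i^*}^{\mathrm T}\omega|\ge\delta_0R$, and fix $\epsilon_0\in(0,1)$ with $1+\epsilon_0<\kappa_1(1-\epsilon_0)$.

If $K_1S>\epsilon_0g$, then $R\le KS$ at once. Otherwise $|e_k(j)|\ge(1-\epsilon_0)g$ on $I$. The last $\ell$ windows lie inside $I$, so

$$\kappa\hat\sigma_k(i^*)\ge\kappa_1(1-\epsilon_0)g>(1+\epsilon_0)g\ge|e_k(i^*)|.$$

The sample at time $i^*$ is therefore accepted. This gives $\|h_{k,i^*}\|_2\ge\mu_k(1-\epsilon_0)g/B$, and again $R\le KS$.

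Taking expectations and adding $\mathrm E\|x_i^\perp\|^2\le D_i$, we find

$$\mathrm E\{\|x_i\|^2\mathbb 1_{\Omega_i}\}\le K\eta+K\sum_{j=i}^{i+T}(D_j+Z_j).\tag{C.4}$$

*Step 3: Removal of $\Omega_i$.* In case (b), relations (5) and (6) give $\|x_{i+1}\|\le\|x_i\|+\|z_i\|$. Put $X_i=\mathrm E\{W_i\|x_i\|^2\}\ge V_i$. By (C.1) and Young's inequality, for some $\gamma\in(\gamma_0,1)$,

$$X_{i+1}\le\gamma X_i+K\mathrm E\{\|x_i\|^2\mathbb 1_{\Omega_i}\}+KZ_i.$$

Iterating from $X_0\le KV_0$ and inserting (C.4) gives

$$V_i\le K\gamma^iV_0+K\eta+K\sum_{j=0}^{i+T}\gamma^{i-j}(D_j+Z_j).\tag{C.5}$$

Under Assumption 3, (C.5) follows directly from (C.4), with any $\gamma\in(0,1)$.

Finally, given $n$, take $i=\max\{n-T,0\}$. By (C.3), $V_n\le2V_i+K\sum_{j=i}^n(D_j+Z_j)$. For $n<T$ this already gives the lemma. For $n\ge T$, the lemma follows on substituting (C.5). ∎
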